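\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}{\theta^{\mathrm{naive}}}
\newcommand{\tlu}{\theta^{\mathrm{LU}}}
\newcommand{\tecb}{\theta^{\mathrm{ECB}}}
\newcommand{\tce}{\theta^{\mathrm{CE}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{\Large Bracketing Long-Term Treatment Effects\\ under Fading Selection Bias}
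\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a short-term experiment and long-term observational data, the latent unconfoundedness (LU) and equi-confounding bias (ECB) estimands bracket the long-term effect if one of the two conditions is exactly true \citep{PS24a}. We bound the effect when both may fail, for outcomes of any dimension and in unrelated units. We assume that a latent confounder, subject to overlap, accounts for selection and for the dependence between the untreated outcomes. We also assume that selection bias \emph{fades}: no group defined by the confounder differs from the untreated by more standard deviations in the long run than in the short run. Selection need not be monotone. The effect on the treated then lies in an interval given by a semidefinite program. Under a testable alignment condition, its endpoints are the LU estimand and a unit-free version of the ECB estimand. Within the latent confounder model, fading is necessary and sufficient for validity under every selection mechanism. In the linear factor model, the interval is sharp whenever the canonical correlations of the outcomes are below one. In the nonparametric model, it is sharp to first order for Gaussian location shifts, and exactly sharp for aligned data from a class of reversible Markov models.
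\end{abstract}

\newpage
\section{Introduction}

The effects of a policy that matter most often appear years after any experiment on it has ended. Administrative records cover those years, but treatment in them is not randomized. A short experiment can help. It reveals the selection bias in a short-term outcome, and an assumption then carries that bias forward to the long-term outcome.

The two leading assumptions are the \emph{latent unconfoundedness} (LU) condition of \citet{ACI20} and the \emph{equi-confounding bias} (ECB) condition of \citet{GYRST22}. \citet{PS24a} show that the resulting estimands are ordered under testable conditions, so that they bracket the effect if either assumption holds. They also work out what each assumption demands if it is to hold for a whole class of selection rules. LU requires the short-term outcome to reveal latent ability without error. ECB requires the untreated outcomes to form a martingale.

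Test scores are noisy, and they revert to the mean. Both conditions may therefore fail, and then the ordering of the estimands says nothing about the effect. Moreover, the ECB estimand subtracts one outcome from the other. It has no meaning when the experiment records a battery of tests and the outcome of interest is adult earnings. This paper asks what property of the outcomes makes a bracket valid for every selection rule, and what the bracket is when the outcomes have no common unit.

We work with a latent confounder $\alpha$ that accounts for selection and for the dependence between the two untreated outcomes. It enters either nonparametrically, with an overlap condition, or through a linear factor model. The property that we need is \emph{fading selection bias}. Take any group of individuals defined by $\alpha$, and measure its distance from the untreated by the largest standardized mean difference over a given class of scores of an outcome. Fading means that this distance is no larger for the long-term outcome than for the short-term outcome. The invertibility and martingale models are special cases.

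Our main result, Theorem \ref{thm:main}, places the average effect on the treated in an identified interval. It is easiest to describe through the canonical correlations between the two outcomes among the untreated. The LU estimand multiplies each canonical component of the short-term bias by its correlation. Replacing each nonzero correlation by one gives a unit-free counterpart of the ECB estimand. We show that the true rule for carrying the bias forward lies between these two rules in the order of positive semidefinite operators. Under a testable alignment condition, the effect itself lies between the two estimands. Otherwise the interval can extend beyond them, and we give an explicit bound on how far.

Three further results show what can and cannot be improved. First, within the latent confounder model, fading is necessary as well as sufficient for the interval to be valid for all selection mechanisms and all long-term scores. Second, in the linear factor model the interval is the closure of the identified set, for every data distribution whose canonical correlations are below one. In the nonparametric model, we prove first-order sharpness for Gaussian location shifts and exact sharpness for aligned data from a class of reversible Markov models. We do not prove nonparametric sharpness for every distribution. Third, under alignment the LU end of the bracket stays in place even if the bias may grow by an arbitrary finite factor. This supports the view of \citet{PS24a} that LU is the conservative choice, without requiring LU or ECB to be true.

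Bracketing originates in the comparison of lagged-outcome adjustment with difference in differences \citep{AP09,DL19}. \citet{PS24b,PS26} add a third estimand to that ordering. These results locate the effect when one of the competing assumptions holds. A recent preprint proves the classical bracket in a model with one factor whose loading stays within a band \citep[Section A2.6]{DR26}. In the data combination literature, persistent confounding has been handled with three blocks of short-term outcomes \citep{IKMW22}, with additional proxies \citep{GYRST22}, or with an experiment that measures the confounder \citep{K26}. We use no additional variables. \citet{O24} obtains sharp bounds from a different kind of restriction, placed on the regression of the long-term potential outcome on the short-term one. \citet{GZST23} bound causal effects with a single proxy and a nonnegative bridge function. Their bounds involve the extreme values of a likelihood ratio or a regression function. Ours involve second moments, and remain finite when those functions are unbounded.

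\section{Data Combination with a Latent Confounder}\label{sec:setup}

\subsection{The Baseline Setup}

Let $G\in\{E,O\}$ indicate the experimental and observational samples, and let $W\in\{0,1\}$ be the treatment. The short- and long-term potential outcomes $Y_1(w)$ and $Y_2(w)$ take values in standard Borel spaces, which may differ. The realized outcomes are $Y_t=Y_t(W)$. Both samples record $(W,Y_1)$, and only the observational sample records $Y_2$. Pre-treatment covariates are held fixed and omitted. For a given real function $f$, the parameter of interest is
\[
\theta=\E[f(Y_2(1))-f(Y_2(0))\mid W=1,G=O].
\]
Write $\P_w$, $\E_w$ and $\Var_w$ for probabilities, means and variances given $W=w$ and $G=O$. We assume that $p=\P(W=1\mid G=O)\in(0,1)$, that the experiment has a control arm, and that $\E_1|f(Y_2)|<\infty$.

\begin{assumption}[Internal and External Validity]\label{ass:valid}
$W\indep Y_1(0)\mid G=E$, and $G\indep Y_1(0)$.
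\end{assumption}

A \emph{score} of $Y_t$ is a real function $\varphi$ with $\E_0[\varphi(Y_t)]=0$ and $\E_0[\varphi(Y_t)^2]<\infty$. The inner product $\ip{\cdot}{\cdot}$ is the covariance under $\P_0$, so $\|\varphi\|$ is a standard deviation among the untreated. The researcher chooses a closed linear space $H_t$ of scores of $Y_t$. We call $H_t$ \emph{full} if it contains all scores. We call it \emph{linear} if $Y_t\in\mathbb{R}^{d_t}$ has a finite nonsingular covariance matrix under $\P_0$ and $H_t$ consists of its centered linear functions. We center $f$, which does not change $\theta$, and assume $f\in H_2$.

\begin{assumption}[Latent Confounder]\label{ass:latent}
There is an unobserved $\alpha$ for which (N) or (L) holds.
\begin{itemize}
\item[(N)] \emph{Nonparametric model.} Given $\alpha$ and $G=O$, the variables $W$, $Y_1(0)$ and $Y_2(0)$ are mutually independent. The law of $\alpha$ under $\P_1$ has a density $1+r$ with respect to its law under $\P_0$, and $\E_0[r^2]<\infty$.
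\item[(L)] \emph{Linear factor model.} The spaces $H_t$ are linear, $\alpha$ is an integrable random vector, and
\[
Y_t(0)=c_t+\Lambda_t\alpha+e_t,\qquad \E_0[e_t]=\E_1[e_t]=0,\qquad t=1,2.
\]
Under $\P_0$, the vectors $\alpha$, $e_1$ and $e_2$ are square integrable and mutually uncorrelated, and $\Var_0(\alpha)$ is nonsingular.
\end{itemize}
\end{assumption}

Neither version restricts the dimension of $\alpha$ or the direction of selection. In (N), the condition on $r$ is the overlap requirement. Selection on gains is allowed if gains and costs are independent of the untreated outcomes given $\alpha$. Any short-term shock that persists, or on which individuals select, must be counted as part of $\alpha$.

We treat the two versions together. Under (N), let $H_\alpha$ be the space of all centered square-integrable functions of $\alpha$ under $\P_0$. Under (L), let $H_\alpha$ be the space of centered linear functions of $\alpha$, and set
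\[
r=(\E_1\alpha-\E_0\alpha)'\,\Var_0(\alpha)^{-1}(\alpha-\E_0\alpha).
\]
In both cases $r\in H_\alpha$ describes how the treated differ from the untreated. Let $T_t:H_t\to H_\alpha$ be the orthogonal projection under $\P_0$. Under (N), it is $T_t\varphi=\E_0[\varphi(Y_t)\mid\alpha]$. A star denotes an adjoint, and $A\succeq B$ means that $A-B$ is self-adjoint and positive semidefinite.

\subsection{The Estimands and Their Identifying Formulae}

The data identify an operator $K:H_2\to H_1$ and an element $\ell\in H_1$ through
\begin{equation}\label{eq:Kl}
\ip{\varphi}{K\psi}=\E_0[\varphi(Y_1)\psi(Y_2)],\qquad
\ip{\ell}{\varphi}=\frac{\E[\varphi(Y_1)\mid W=0,G=E]}{p}.
\end{equation}
Thus $K\psi$ is the regression of $\psi(Y_2)$ on the short-term scores among the untreated. Assumption \ref{ass:valid} gives $\ip{\ell}{\varphi}=\E_1[\varphi(Y_1(0))]$, which is the selection bias in the score $\varphi$. Lemma \ref{lem:basic} shows that $\ell$ exists. If $H_1$ is full, $1+\ell$ is the likelihood ratio of $Y_1(0)$ between the treated and the untreated.

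Let $\tn=\E_1[f(Y_2)]-\E_0[f(Y_2)]$, so that $\theta=\tn-\E_1[f(Y_2(0))]$. The LU estimand is
\[
\tlu=\tn-\ip{\ell}{Kf}.
\]
This is the nonparametric formula in \citet{PS24a} when $H_1$ is full, and its linear regression version when $H_1$ is linear. For scalar outcomes and $f(y)=y-\E_0Y_2$, the ECB estimand is $\tecb=\tn-\ip{\ell}{Y_1-\E_0Y_1}$.

To free the latter from units, let $Q=(K^*K)^{1/2}$ and let $K=UQ$ be the polar decomposition. Here $U$ vanishes on $\ker K=\ker Q$ and is an isometry on the orthogonal complement. We define the \emph{canonical equi-confounding} (CE) estimand by
\[
\tce=\tn-\ip{\ell}{Uf}.
\]
If $K$ is compact, let $\rho_j>0$ be the canonical correlations and $(\varphi_j,\psi_j)$ the canonical scores \citep{L58}. With $\ell_j=\ip{\ell}{\varphi_j}$ and $f_j=\ip{f}{\psi_j}$,
\[
\tlu=\tn-\sum_j\rho_j\ell_jf_j,\qquad \tce=\tn-\sum_j\ell_jf_j .
\]
So CE imposes equal confounding on each pair of canonical scores. It equals $\tecb$ for linear scores of two positively correlated scalar outcomes with equal variances. None of our results requires $K$ to be compact.

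\section{The Main Result: Bracketing under Fading Selection Bias}\label{sec:main}

Consider a hypothetical group that differs from the untreated only through $\alpha$. Under (N), its law of $\alpha$ has a bounded density $1+u$ relative to that of the untreated. Under (L), it has a different mean of $\alpha$, which defines $u$ in the way that $\E_1\alpha$ defines $r$. The group's mean of a score $\varphi\in H_t$ is $\ip{u}{T_t\varphi}$. Its largest standardized selection bias at horizon $t$ is therefore
\[
b_t(u)=\sup_{\varphi\in H_t,\ \|\varphi\|\le1}|\ip{u}{T_t\varphi}|=\|T_t^*u\|.
\]

\begin{assumption}[Fading Selection Bias]\label{ass:fade}
$b_2(u)\le b_1(u)$ for every such group.
\end{assumption}

Positive multiples of these $u$ are dense in $H_\alpha$, so the inequality extends to all $u\in H_\alpha$. Under (L), it reads
\[
\Lambda_2'\Var_0(Y_2)^{-1}\Lambda_2\preceq\Lambda_1'\Var_0(Y_1)^{-1}\Lambda_1 .
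\]
Under (N), each of the following conditions is sufficient.
\begin{enumerate}
\item[(a)] \emph{Invertibility.} $H_1$ is full and $\alpha$ is a function of $Y_1(0)$. Then $b_1(u)=\|u\|\ge b_2(u)$. Any population that satisfies the LU condition $W\indep Y_2(0)\mid Y_1(0),G=O$ and has a square-integrable likelihood ratio is of this form, with $\alpha=Y_1(0)$.
\item[(b)] \emph{Martingales and fixed effects.} The outcomes are scalar, $H_2$ is linear, $H_1$ contains the linear scores, $\E_0[Y_2-Y_1\mid\alpha]$ is constant, and $\Var_0(Y_1)\le\Var_0(Y_2)$. The two outcomes then have the same bias, and the second has a weakly larger standard deviation.
\item[(c)] \emph{Garbling.} $H_1$ is full, and the law of $Y_2(0)$ given $\alpha$ can be obtained by passing $Y_1(0)$ through a Markov kernel that does not depend on $\alpha$ \citep{B53}. Averaging a long-term score over this kernel gives a short-term score with the same bias and no larger variance.
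\end{enumerate}
An example of (c) is $Y_1(0)=\alpha+\varepsilon_1$ and $Y_2(0)=q(\alpha+\varepsilon_2,\eta)$, where $\alpha,\varepsilon_1,\varepsilon_2,\eta$ are independent, $\varepsilon_1$ and $\varepsilon_2$ have the same law, and $q$ is arbitrary. Here $Y_2$ may be earnings or college attendance, and in general neither LU nor ECB holds.

Assumption \ref{ass:fade} is a substantive restriction. It excludes traits that matter in the long run but leave no trace in the short-term outcome. With a full $H_1$ it cannot be refuted, because (a) fits any data for which $\ell$ exists.

The bound is built from the set of operators
\begin{equation}\label{eq:B}
\cB=\bigl\{\Gamma:H_2\to H_1\ :\ \|\Gamma\|\le1,\quad \Gamma^*K\succeq K^*K,\quad \ker K\subset\ker\Gamma\bigr\}.
\end{equation}
Each $\Gamma$ is a candidate rule for converting a long-term score into a short-term score with the same selection bias. Define
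\begin{equation}\label{eq:I}
\cI=\bigl\{\tn-\ip{\ell}{\Gamma f}:\Gamma\in\cB\bigr\}.
\end{equation}
This set depends only on observables. When the score spaces are finite-dimensional, its endpoints solve two semidefinite programs. We say that the data are \emph{aligned} if $\ell=cKf$ for some $c\in\mathbb{R}$. Finally, write
\[
\|\psi\|_D^2=\ip{\psi}{(Q-Q^2)\psi},\qquad s^2=\|f\|^2-\|Kf\|^2 .
\]
The number $s^2$ is the residual variance in the regression of $f(Y_2)$ on the short-term scores.

\begin{theorem}[Bracketing]\label{thm:main}
Let Assumptions \ref{ass:valid}, \ref{ass:latent} and \ref{ass:fade} hold.
\begin{enumerate}
\item[(i)] $\cI$ is a compact interval that contains $\theta$, $\tlu$ and $\tce$.
\item[(ii)] Every $\Gamma\in\cB$ satisfies
\begin{equation}\label{eq:operator}
K^*K=Q^2\ \preceq\ \Gamma^*K\ \preceq\ Q=U^*K .
\end{equation}
For every $x\in\cI$ and every $v\in H_2$,
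\begin{equation}\label{eq:closed}
\Bigl|x-\frac{\tlu+\tce}{2}\Bigr|\le\frac12\|v\|_D\|f\|_D+\frac32\,s\,\|\ell-Kv\|.
\end{equation}
\item[(iii)] If $\ell=cKf$, then $\cI$ is the segment joining $\tlu$ and $\tce$. For $c\le0$,
\[
\tn\le\tlu\le\theta\le\tce,
\]
and the inequalities are reversed for $c\ge0$.
\end{enumerate}
\end{theorem}

\noindent See Appendix \ref{app:main} for the proof. When the researcher uses only one long-term score, the interval has a closed form.

\begin{corollary}[A Single Long-Term Score]\label{cor:cap}
Under the assumptions of Theorem \ref{thm:main}, let $H_2$ be the span of $f$, with $Kf\ne0$ and $\ell\ne0$. Let $\cos\omega=\|Kf\|/\|f\|$ with $\omega\in[0,\pi/2)$, and let $\chi\in[0,\pi]$ be the angle between $-\ell$ and $Kf$. Then
\[
\cI=\tn+\|\ell\|\,\|f\|\cdot\bigl[\cos(\min\{\chi+\omega,\pi\}),\ \cos(\max\{\chi-\omega,0\})\bigr].
\]
\end{corollary}

\bigskip\noindent
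{\bf Implications of Theorem \ref{thm:main}:}
Applied only to the actual treated group, fading gives the symmetric bound $|\theta-\tn|\le\|\ell\|\|f\|$. That bound does not even sign the bias. The theorem extracts more by using fading for all groups together with the observed dependence between the outcomes. For the true conversion rule, $\ip{\psi}{\Gamma^*K\psi}$ is the part of the variance of $\psi(Y_2)$ that the confounder explains. Inequality \eqref{eq:operator} bounds this unobserved quantity for all scores at once. LU assigns it the lower bound, and CE assigns it the upper bound.

If $\ell=Kv$ for some $v$, then $|\tce-\tlu|=|\ip{v}{(Q-Q^2)f}|$. The bound \eqref{eq:closed} is then the segment between the two estimands, widened about its midpoint by the slack in one Cauchy--Schwarz inequality. For compact $K$ it reads
\[
\Bigl|\theta-\frac{\tlu+\tce}{2}\Bigr|\le\frac12
\Bigl(\sum_j\frac{1-\rho_j}{\rho_j}\,\ell_j^2\Bigr)^{1/2}
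\Bigl(\sum_j\rho_j(1-\rho_j)f_j^2\Bigr)^{1/2}.
\]
The slack vanishes under alignment, which is a restriction on observables. With a full $H_1$, alignment says that the odds of treatment given $Y_1(0)$ are affine in the predicted long-term outcome.

Corollary \ref{cor:cap} yields a simple rule for aligned data. One end of the bracket applies the LU correction to $\tn$. The other end applies the same correction divided by the multiple correlation $\cos\omega$. Without alignment the widening can matter. If $\cos\omega=0.6$ and $\chi=20^\circ$, the LU and CE corrections are $0.56$ and $0.94$ in units of $\|\ell\|\|f\|$, while the interval runs from $0.29$ to $1$.

The experiment is used only to identify $\ell$. The theorem therefore applies equally to a two-period panel in which $Y_1$ is measured before treatment.

\medskip\noindent
{\bf Relation of Theorem \ref{thm:main} to the Literature:}
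For linear scores of two scalar outcomes, the argument is classical. The coefficient on a fallible control should be divided by its reliability \citep{L60}, and equal reliabilities lead to standardized change scores \citep{K75}. Bounds under unknown measurement error go back to \citet{F34} and \citet{KL84}, and \citet{BKW87} obtain ellipsoids from a known bound on the error covariance matrix. Theorem \ref{thm:main} needs neither linearity nor additive errors, and its bound on the noise is computed from the data.

The score $\Gamma f$ is an outcome bridge function, as in proximal causal inference \citep{MGT18}. That literature identifies bridge functions with a second proxy, which we do not have. With full scores, Assumption \ref{ass:fade} compares $\chi^2$ divergences from one reference law. Imposed at all reference laws, it is the ``less noisy'' order of \citet{KM77}, as \citet{MP18} show for finite alphabets. Our proof uses the factorization argument of \citet{D66} and the operator monotonicity of the square root.

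\section{Sharpness of the Bracket}\label{sec:sharp}

Fix a distribution of the observables generated by a population that satisfies Assumption \ref{ass:valid}. The identified set $\Theta$ collects the values of $\theta$ over all populations that generate this distribution and satisfy Assumptions \ref{ass:valid} and \ref{ass:fade} together with the stated version of Assumption \ref{ass:latent}.

\begin{theorem}[Sharpness]\label{thm:sharp}
${}$
\begin{enumerate}
\item[(i)] Consider model (L), with no restriction on the support of $Y_2(0)$. If $Y_1(0)$ is integrable and $\|K\|<1$, then the closure of $\Theta$ is $\cI$.

\item[(ii)] Consider model (N) with full scores. Suppose that $f$ is linear, that $(Y_1,Y_2)$ is nonsingular Gaussian under $\P_0$, and that the law of $Y_1(0)$ under $\P_1$ is a shift of its law under $\P_0$ by Mahalanobis distance $\delta$. Then $\Theta\subset\cI$, and every point of $\cI$ is within
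\[
s\,(e^{\delta^2}-1-\delta^2)^{1/2}
\]
of the closure of $\Theta$. This distance is $O(\delta^2)$ as $\delta\to0$.

\item[(iii)] Consider model (N) with full scores. Let $(\xi_\tau)_{\tau\in\mathbb{R}}$ be a stationary reversible Markov process on a standard Borel space, whose transition semigroup is strongly continuous on $L^2$. Suppose that the data can be generated by a population that satisfies Assumption \ref{ass:valid} and (N) and in which, under $\P_0$,
\[
(Y_1(0),\alpha,Y_2(0))\ \sim\ (k_1(\xi_{-1}),\ \xi_0,\ k_2(\xi_1))
\]
for one-to-one Borel maps $k_1$ and $k_2$. Then $\Theta$ contains the segment joining $\tlu$ and $\tce$. If the data are also aligned, then $\Theta=\cI$.
\end{enumerate}
\end{theorem}

\noindent See Appendix \ref{app:sharp} for the proof.

Part (i) requires no normality. It shows that the three constraints in \eqref{eq:B} exhaust what the linear factor model says about $\theta$. In particular, the widening beyond the two estimands is unavoidable. If $\chi=\pi/2$ in Corollary \ref{cor:cap}, then $\tlu=\tce=\tn$, yet every value within less than $s\|\ell\|$ of $\tn$ is possible. With several short-term outcomes, agreement between the two estimands does not imply that either is right.

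Part (ii) shows that the widening is also present in the nonparametric model. Part (iii) covers Gaussian copulas with correlation in $(0,1)$, reversible diffusions and stationary birth-and-death processes, with arbitrary one-to-one recodings of the outcomes. Outside these cases, we claim only that $\cI$ is a valid bound under (N).

\section{Characterizing the Bracket under Economic Models}\label{sec:char}

\subsection{In the Class of All Selection Mechanisms}

\citet{GSW22} and \citet{PS24a} characterize an identifying condition by asking when it holds for every selection rule in a class. We ask the same of the bracket. Hold fixed the law of $(\alpha,Y_1(0),Y_2(0))$ among the untreated. By a \emph{selection mechanism} we mean a choice of the treated group among the groups of Section \ref{sec:main}, so that $r=u$. Under (N), this is the rule $\P(W=1\mid\alpha,G=O)=p(1+u)/(1+pu)$, applied to the population in which $\alpha$ has density $1+pu$ relative to the untreated. The statements below concern $\theta-\tn$, and so do not involve the treated potential outcomes.

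\begin{proposition}[Necessary and Sufficient Conditions]\label{prop:iff}
Let Assumptions \ref{ass:valid} and \ref{ass:latent} hold.
\begin{enumerate}
\item[(i)] $\theta\in\cI$ for every selection mechanism and every $f\in H_2$ if and only if Assumption \ref{ass:fade} holds.
\item[(ii)] For $\lambda\ge0$, we have $|\theta-\tn|\le\lambda\|\ell\|\|f\|$ for every selection mechanism and every $f\in H_2$ if and only if $b_2\le\lambda b_1$.
\item[(iii)] Fix $f\in H_2$ and $h_0,h_1\in H_1$. Then $\theta$ lies between $\tn-\ip{\ell}{h_0}$ and $\tn-\ip{\ell}{h_1}$ for every selection mechanism if and only if $T_2f=T_1((1-\tau)h_0+\tau h_1)$ for some $\tau\in[0,1]$.
\end{enumerate}
\end{proposition}

\noindent See Appendix \ref{app:iff} for the proof.

By part (i), fading plays the role for the bracket that invertibility plays for LU and the martingale property plays for ECB. By part (ii), any bound proportional to $\|\ell\|\|f\|$ needs fading up to a constant. Part (iii) applies to the pair $(\tlu,\tecb)$ and to the pair $(\tlu,\tce)$. Such a pair brackets the effect for every mechanism only if one fixed weighted average of the two estimands is always exactly right. This is why the general result takes the form \eqref{eq:I}.

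\subsection{The Two Estimands as Extreme Cases}

\begin{proposition}[When Each Estimand Is Exact]\label{prop:ends}
Let Assumptions \ref{ass:valid} and \ref{ass:latent} hold. If $b_1(u)=\|u\|$ for all $u\in H_\alpha$, then $\theta=\tlu$. If $b_1(u)=b_2(u)$ for all $u\in H_\alpha$, then $\theta=\tce$.
\end{proposition}

\noindent See Appendix \ref{app:ends} for the proof.

Under fading we have $b_2(u)\le b_1(u)\le\|u\|$. LU is exact when the short-term outcome is as informative as the confounder itself. CE is exact when the short-term outcome is only as informative as the long-term outcome. The latter holds, for instance, under (N) with full scores if the two outcomes are one-to-one recodings of conditionally i.i.d.\ measurements of $\alpha$. When the recodings are shifts of a scalar, ECB is also exact. When they are increasing and the outcomes are continuous, this is a changes-in-changes model \citep{AI06}.

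\subsection{Through the Lens of Forward-Looking Selection}

In the model of \citet{AC85}, individuals take up a program when their untreated prospects are poor. \citet{PS24a} find that, in this model, both LU and ECB generally require myopia. We consider the opposite case, in which selection depends on the forecast of the long-term outcome, $M=T_2f$.

\begin{proposition}[Forward-Looking Selection Implies Alignment]\label{prop:forward}
Let Assumptions \ref{ass:valid} and \ref{ass:latent} hold, with $\Var_0(M)>0$. The data are aligned in each of the following cases.
\begin{enumerate}
\item[(i)] Under (N), the odds of treatment given $\alpha$ are affine in $M$.
\item[(ii)] Under (L), $\E[\alpha\mid M,W,G=O]$ is an affine function of $M$ alone.
\end{enumerate}
\end{proposition}

\noindent See Appendix \ref{app:forward} for the proof.

Case (ii) holds if $\alpha$ is Gaussian in the observational population and $W$ is any function of $M$ and an independent cost. Under fading, the effect then lies between $\tlu$ and $\tce$, whatever the number of latent skills and outcomes. Thus foresight, which tends to defeat both identifying conditions, can deliver the two-estimand bracket.

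\section{Sensitivity Analysis}\label{sec:sens}

\subsection{Sensitivity of the Bracket to Growing Bias}

Suppose that the standardized bias may grow by a factor of at most $\lambda\in[1,\infty)$:
\begin{equation}\label{eq:lambda}
b_2(u)\le\lambda\,b_1(u)\qquad\text{for all }u\in H_\alpha .
\end{equation}
Define $\cI_\lambda$ as in \eqref{eq:I}, with $\cB$ replaced by
\[
\cB_\lambda=\bigl\{\Gamma:\ \|\Gamma\|\le\lambda,\quad K^*K\preceq\Gamma^*K\preceq I,\quad\ker K\subset\ker\Gamma\bigr\}.
\]
Since $\|K\|\le1$, we have $\cB_1=\cB$.

\begin{proposition}[Sensitivity of the Bracket]\label{prop:sens}
Let Assumptions \ref{ass:valid} and \ref{ass:latent} and condition \eqref{eq:lambda} hold.
\begin{enumerate}
\item[(i)] $\theta\in\cI_\lambda$.
\item[(ii)] If the data are aligned, then $\theta$ lies between $\tlu$ and $\tn+\lambda(\tce-\tn)$.
\item[(iii)] Under the conditions of Theorem \ref{thm:sharp} (i), with \eqref{eq:lambda} in place of Assumption \ref{ass:fade}, the closure of the identified set is $\cI_\lambda$.
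\end{enumerate}
\end{proposition}

\noindent See Appendix \ref{app:sens} for the proof. In part (ii), only the CE end of the bracket depends on $\lambda$.

\subsection{Revisiting the Class Size Application}

For their full sample, \citet[Table 1]{PS24a} report naive, LU and ECB estimates of $-0.163$, $0.186$ and $0.479$. Their outcomes are scalar test scores and their LU estimate uses a linear regression. We therefore take model (L), in which two correlated scalar outcomes are always aligned. The calculation below uses their point estimates and ignores sampling error.

Let $\sigma_t$ be the standard deviation of $Y_t$ and $\rho$ the correlation of the two scores, both among the untreated. The reported numbers imply a short-term selection bias of $-0.642$ and a regression slope of $\rho\sigma_2/\sigma_1=0.349/0.642=0.544$. Here $\cB_\lambda$ is the interval $[\rho,\min\{\lambda,1/\rho\}]$, and so
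\[
\cI_\lambda=\Bigl[\,0.186,\ \ -0.163+0.642\,\frac{\sigma_2}{\sigma_1}\min\{\lambda,1/\rho\}\Bigr].
\]
The ratio $\sigma_2/\sigma_1$ is not reported. If it is one, as standardization of the scores by grade suggests, then $\cI_1$ is their bracket $[0.186,0.479]$, and the upper end is at most $1.02$ for any $\lambda$. The lower end depends on neither $\lambda$ nor that ratio. Their finding of a positive effect therefore survives the failure of both LU and ECB, provided that (L) holds and \eqref{eq:lambda} holds for some finite $\lambda$.

\section{Summary}

We have bounded the long-term effect on the treated without assuming LU, ECB, monotone selection or a common unit for the outcomes. The maintained assumptions are the validity of the experiment, a latent confounder that accounts for selection and for the dependence between the untreated outcomes, and fading selection bias. Table \ref{tab:summary} collects the conclusions. Two questions remain open: the exact nonparametric identified set for general data distributions, and statistical inference on $\cI$.

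\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Restriction on selection bias & Conclusion & Result\\
\hline
$b_1(u)=\|u\|$ & $\theta=\tlu$ & Proposition \ref{prop:ends}\\
$b_2=b_1$ & $\theta=\tce$ & Proposition \ref{prop:ends}\\
$b_2\le b_1$ & $\theta\in\cI$ & Theorem \ref{thm:main} (i)\\
$b_2\le b_1$, aligned data & $\theta$ between $\tlu$ and $\tce$ & Theorem \ref{thm:main} (iii)\\
$b_2\le\lambda b_1$, aligned data & $\tlu$ remains a bound & Proposition \ref{prop:sens}\\
\hline
\end{tabular}
\caption{Conclusions under Assumptions \ref{ass:valid} and \ref{ass:latent}.}
\label{tab:summary}
\end{table}

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

All Hilbert spaces are real. We use the L\"owner--Heinz inequality in the following form: if $A$ and $B$ are bounded positive semidefinite operators and $A^2\preceq B^2$, then $A\preceq B$ \citep[see][]{P72}.

\subsection{Two Auxiliary Lemmas}

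\begin{lemma}\label{lem:basic}
Under Assumptions \ref{ass:valid} and \ref{ass:latent},
\[
K=T_1^*T_2,\qquad \ell=T_1^*r,\qquad \theta=\tn-\ip{r}{T_2f}.
\]
\end{lemma}

\begin{proof}
For $\varphi\in H_1$ and $\psi\in H_2$, the residuals $\varphi(Y_1)-T_1\varphi$ and $\psi(Y_2)-T_2\psi$ are orthogonal to $H_\alpha$ under $\P_0$. They are also orthogonal to each other. Under (N), this follows from conditional independence. Under (L), it holds because they are linear in $e_1$ and $e_2$, respectively. Hence $\E_0[\varphi(Y_1)\psi(Y_2)]=\ip{T_1\varphi}{T_2\psi}$, which is the first claim.

Next, for $\varphi\in H_t$ we have
\begin{equation}\label{eq:bias}
\E_1[\varphi(Y_t(0))]=\ip{r}{T_t\varphi}.
\end{equation}
Under (N), the law of $Y_t(0)$ given $\alpha$ is the same under $\P_0$ and $\P_1$. The left side is thus $\E_0[(1+r)\varphi(Y_t)]$, which converges absolutely by Cauchy--Schwarz and equals the right side. Under (L), with $\varphi(y)=a'(y-\E_0Y_t)$, both sides equal $a'\Lambda_t(\E_1\alpha-\E_0\alpha)$.

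For $\varphi\in H_1$, Assumption \ref{ass:valid} and $\E_0[\varphi(Y_1)]=0$ give
\[
\E[\varphi(Y_1)\mid W=0,G=E]=\E[\varphi(Y_1(0))\mid G=O]=p\,\E_1[\varphi(Y_1(0))].
\]
So $\ell=T_1^*r$ satisfies \eqref{eq:Kl}. The last claim is \eqref{eq:bias} with $\varphi=f$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let Assumptions \ref{ass:valid} and \ref{ass:latent} and condition \eqref{eq:lambda} hold. There is $\Gamma\in\cB_\lambda$ such that $T_2=T_1\Gamma$, $\Gamma^*K=T_2^*T_2$ and $\theta=\tn-\ip{\ell}{\Gamma f}$.
\end{lemma}

\begin{proof}
Following \citet{D66}, define $V$ on $\ran T_1^*$ by $VT_1^*u=T_2^*u$. By \eqref{eq:lambda}, $V$ is well defined and has norm at most $\lambda$. Extend it by continuity to the closure of $\ran T_1^*$, and by zero on the orthogonal complement $\ker T_1$. Put $\Gamma=V^*$. Then $\|\Gamma\|\le\lambda$, $T_2=T_1\Gamma$, and $\ran\Gamma\subset(\ker T_1)^\perp$.

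By Lemma \ref{lem:basic}, $\Gamma^*K=\Gamma^*T_1^*T_2=T_2^*T_2$. Since $T_1$ and $T_2$ are contractions,
\[
K^*K=T_2^*T_1T_1^*T_2\preceq T_2^*T_2\preceq I .
\]
If $K\psi=0$, then $\|T_1\Gamma\psi\|^2=\|T_2\psi\|^2=\ip{\psi}{\Gamma^*K\psi}=0$. So $\Gamma\psi$ lies in both $\ker T_1$ and its orthogonal complement, and $\Gamma\psi=0$. Thus $\Gamma\in\cB_\lambda$. Finally, $\ip{r}{T_2f}=\ip{T_1^*r}{\Gamma f}=\ip{\ell}{\Gamma f}$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:cap}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The unit ball of operators is compact in the weak operator topology. The other two constraints in \eqref{eq:B} are convex and closed in that topology, and $\Gamma\mapsto\ip{\ell}{\Gamma f}$ is linear and continuous. Hence $\cI$ is compact and convex. It contains $\theta$ by Lemma \ref{lem:factor} with $\lambda=1$. Clearly $K\in\cB$. Since $0\preceq Q\preceq I$, we have $U^*K=Q\succeq Q^2=K^*K$. Also $\|U\|\le1$ and $\ker U=\ker K$, so $U\in\cB$.

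(ii) Let $\Gamma\in\cB$ and $N=\Gamma^*K$. By \eqref{eq:B}, $N$ is self-adjoint and $N\succeq Q^2\succeq0$. Self-adjointness gives $N=K^*\Gamma$, and therefore
\begin{equation}\label{eq:square}
N^2=K^*\Gamma\Gamma^*K\preceq\|\Gamma\|^2K^*K=\|\Gamma\|^2Q^2 .
\end{equation}
The L\"owner--Heinz inequality yields $N\preceq Q$. This proves \eqref{eq:operator}.

Put $D=Q-Q^2$ and $Z=2N-Q-Q^2$. Then $Z$ is self-adjoint and $-D\preceq Z\preceq D$. By polarization,
\[
4|\ip{v}{Zf}|\le\|v+f\|_D^2+\|v-f\|_D^2=2\|v\|_D^2+2\|f\|_D^2 .
\]
Replace $(v,f)$ by $(av,f/a)$ and take the infimum over $a>0$. This gives $|\ip{v}{Zf}|\le\|v\|_D\|f\|_D$.

Let $g=\Gamma f-\frac12(K+U)f$. Since $K^*\Gamma=N$, $K^*K=Q^2$ and $K^*U=Q$, we have $K^*g=\frac12Zf$. Moreover,
\begin{equation}\label{eq:resid}
\|\Gamma f-Kf\|^2=\|\Gamma f\|^2-2\ip{f}{Nf}+\|Kf\|^2\le\|f\|^2-\|Kf\|^2=s^2 .
\end{equation}
The same bound holds with $U$ in place of $\Gamma$. As $g=(\Gamma f-Kf)-\frac12(Uf-Kf)$, it follows that $\|g\|\le\frac32s$. For $x=\tn-\ip{\ell}{\Gamma f}$, the left side of \eqref{eq:closed} is
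\[
|\ip{\ell}{g}|\le|\ip{v}{K^*g}|+|\ip{\ell-Kv}{g}|\le\tfrac12\|v\|_D\|f\|_D+\tfrac32s\|\ell-Kv\| .
\]

(iii) If $\ell=cKf$, then $\ip{\ell}{\Gamma f}=c\ip{f}{Nf}$. By \eqref{eq:operator},
\[
0\le\ip{f}{Q^2f}\le\ip{f}{Nf}\le\ip{f}{Qf}.
\]
The second and fourth terms are the values of $\ip{f}{Nf}$ at $\Gamma=K$ and $\Gamma=U$. Together with (i), this proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cap}]
By homogeneity, take $\|f\|=\|\ell\|=1$. Since $H_2$ has dimension one and $Kf\ne0$, the kernel and self-adjointness requirements are automatic. So $h=\Gamma f$ ranges over all $h\in H_1$ with $\|h\|\le1$ and $\ip{h}{e}\ge\cos\omega$, where $e=Kf/\|Kf\|$. Fix $\ip{h}{e}=\cos\beta$ with $\beta\in[0,\omega]$. The component of $h$ orthogonal to $e$ is any vector of norm at most $\sin\beta$. The corresponding component of $-\ell$ has norm $\sin\chi$. Hence $\ip{-\ell}{h}$ ranges over $[\cos(\chi+\beta),\cos(\chi-\beta)]$. The union over $\beta\in[0,\omega]$ is the stated interval.
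\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
In each part, $\Theta\subset\cI$ by Theorem \ref{thm:main}. For the converse statements we construct new populations. Each construction preserves the law of $(W,G)$, the $\P_0$-law of $(Y_1(0),Y_2(0))$, the $\P_1$-law of $Y_1(0)$, and the experimental population. In the observational population, $(Y_1(1),Y_2(1))$ keeps its original law given $W$ and is drawn independently of the other variables. The distribution of the observables and Assumption \ref{ass:valid} are then unaffected.

\medskip\noindent
(i) For later use, we give the argument for $\cB_\lambda$ with any $\lambda\ge1$. After affine changes of coordinates, $\E_0Y_t=0$ and $\Var_0(Y_t)=I$. Scores are then vectors, $K=\E_0[Y_1Y_2']$ is a matrix, and $\ell=\E_1[Y_1(0)]$.

\emph{Step 1: a reliability matrix.} Take $\Gamma_0\in\cB_\lambda$ and $\tau\in(0,1]$, and set $\Gamma=(1-\tau)\Gamma_0+\tau U$. By convexity, $\Gamma\in\cB_\lambda$. The symmetric matrix $J=(\Gamma-K)'K$ satisfies $J\succeq\tau(Q-Q^2)$. Since $\|K\|<1$, the kernel of $Q-Q^2$ is $\ker K$. Hence $\ker J\subset\ker K\subset\ker(\Gamma-K)$. With $J^+$ the Moore--Penrose inverse, define
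\[
X=I+(\Gamma-K)J^+(\Gamma-K)'\succeq I .
\]
Because $J^+J$ is the projection onto $(\ker J)^\perp$, we have $XK=K+(\Gamma-K)J^+J=\Gamma$. So $S=X^{-1}$ is positive definite and satisfies
\[
S\preceq I,\qquad S\Gamma=K,\qquad \Gamma'S\Gamma=\Gamma'K\preceq I .
\]

\emph{Step 2: a Gaussian model.} Let $\Lambda_1=S^{1/2}$ and $\Lambda_2=\Gamma'S^{1/2}$. Take independent vectors
\begin{equation}\label{eq:proto}
\tilde\alpha\sim N(0,I),\qquad \tilde e_1\sim N(0,I-S),\qquad \tilde e_2\sim N(0,I-\Gamma'S\Gamma),
\end{equation}
and put $\tilde Y_t=\Lambda_t\tilde\alpha+\tilde e_t$. Then $\Var(\tilde Y_t)=I$ and $\Cov(\tilde Y_1,\tilde Y_2)=S\Gamma=K$. Thus the stacked vector $\tilde Y$ has the same mean and covariance matrix as $Y=(Y_1',Y_2')'$ has under $\P_0$. Write $\tilde\alpha=C\tilde Y+\tilde\zeta$, where $\tilde\zeta$ is Gaussian and independent of $\tilde Y$.

\emph{Step 3: matching the data.} Under $\P_0$, keep the actual $Y$. Define $\alpha=CY+\zeta$, where $\zeta$ is an independent copy of $\tilde\zeta$, and $e_t=Y_t-\Lambda_t\alpha$. The vector $(\alpha,Y)$ has the same first two moments as $(\tilde\alpha,\tilde Y)$. So $\alpha$, $e_1$ and $e_2$ are centered and mutually uncorrelated, and $\Var_0(\alpha)=I$.

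Under $\P_1$, keep the actual $Y_1(0)$. Set $\alpha=S^{-1/2}\ell$ and $Y_2(0)=\Gamma'\ell$. Then $e_t=Y_t(0)-\Lambda_t\alpha$ has mean zero for both $t$, so (L) holds. In these coordinates $T_t^*=\Lambda_t$, and
\[
b_2(u)=\|\Gamma'\Lambda_1u\|\le\lambda\|\Lambda_1u\|=\lambda b_1(u).
\]
The effect in this population is $\tn-\ell'\Gamma f$. Letting $\tau\to0$ shows that $\tn-\ell'\Gamma_0f$ is in the closure of the identified set. The case $\lambda=1$ proves (i).

\medskip\noindent
(ii) Use the coordinates of (i). Let $\Pi_t$ be the projection of the full space $H_t$ onto the linear scores, and mark objects computed with linear scores by a superscript $\circ$. Then $\ell^\circ=\Pi_1\ell$ and $\|\ell^\circ\|=\delta$. Nonsingularity gives $\|K^\circ\|<1$.

We first show that $\cI^\circ$ lies in the closure of $\Theta$. Take $\Gamma$ and $S$ from Step 1, applied to linear scores with $\lambda=1$. Use the Gaussian model of Step 2 under $\P_0$. Under $\P_1$, use the same model with the mean of $\tilde\alpha$ moved to $S^{-1/2}\ell^\circ$. This reproduces the Gaussian data. Model (N) holds, because the likelihood ratio of a Gaussian shift is square integrable. Given $\alpha$, the vector $Y_2(0)$ has the same law as $\Gamma'Y_1(0)+\eta$, where $\eta\sim N(0,I-\Gamma'\Gamma)$ is independent. Indeed, both are Gaussian with mean $\Gamma'S^{1/2}\alpha$ and covariance matrix
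\[
\Gamma'(I-S)\Gamma+I-\Gamma'\Gamma=I-\Gamma'S\Gamma .
\]
By the garbling condition (c) of Section \ref{sec:main}, Assumption \ref{ass:fade} holds with full scores. The effect is $\tn-\ip{\ell^\circ}{\Gamma f}$, and we let $\tau\to0$ as before.

Now take any $\Gamma\in\cB$ for the full scores, and let $\Gamma^\circ$ be the restriction of $\Pi_1\Gamma$ to linear scores. Gaussian regressions are linear, so $K\psi=K^\circ\psi$ for linear $\psi$. Hence $\ip{\Gamma^\circ\psi}{K^\circ\tilde\psi}=\ip{\Gamma\psi}{K\tilde\psi}$ for linear $\psi$ and $\tilde\psi$, and $\ker K^\circ\subset\ker K$. It follows that $\Gamma^\circ\in\cB^\circ$. Since $Kf$ is linear and $\ell-\ell^\circ$ is orthogonal to linear scores,
\[
\ip{\ell}{\Gamma f}-\ip{\ell^\circ}{\Gamma^\circ f}=\ip{\ell-\ell^\circ}{\Gamma f-Kf}.
\]
By \eqref{eq:resid}, the right side is at most $s\|\ell-\ell^\circ\|$ in absolute value. The function $1+\ell$ is the likelihood ratio of a standard Gaussian shift of length $\delta$, so $\|\ell\|^2=e^{\delta^2}-1$. Therefore $\|\ell-\ell^\circ\|^2=e^{\delta^2}-1-\delta^2$, which proves (ii).

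\medskip\noindent
(iii) Since the maps $k_t$ are one-to-one, we may identify scores with centered functions in $L^2$ of the stationary law. Let $(A_\tau)_{\tau\ge0}$ be the transition semigroup. By reversibility, each $A_\tau$ is self-adjoint and describes transitions in either direction of time. In the given population, $T_1=T_2=A_1$. So Assumption \ref{ass:fade} holds, $K=A_2$ and $\ell=A_1r$. Self-adjointness gives $\ker A_2=\ker A_1=\ker A_{1/2}=\cdots$, and strong continuity forces this common kernel to be $\{0\}$. As $K=A_1^2\succeq0$, we obtain $U=I$.

For $\tau\in[0,1]$, define a new population. Under $\P_0$, let the confounder be $\xi_{-\tau}$. By the Markov property, the outcomes are independent given this confounder, with $T_1=A_{1-\tau}$ and $T_2=A_{1+\tau}$. Under $\P_1$, give the confounder the density $1+A_\tau r$, which is nonnegative and square integrable, and draw the outcomes from the same conditional laws. Then (N) holds. Under $\P_1$, the density of $Y_1(0)$ is $1+A_{1-\tau}A_\tau r=1+\ell$, as required. Assumption \ref{ass:fade} holds because $T_2^*=A_{2\tau}T_1^*$. By Lemma \ref{lem:basic}, the effect is
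\[
\tn-\ip{A_\tau r}{A_{1+\tau}f}=\tn-\ip{\ell}{A_{2\tau}f}.
\]
This is continuous in $\tau$. It equals $\tce$ at $\tau=0$ and $\tlu$ at $\tau=1$. So $\Theta$ contains the segment, and under alignment the segment is $\cI$ by Theorem \ref{thm:main} (iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:iff}}\label{app:iff}

\begin{proof}
Under the mechanism $u$, Lemma \ref{lem:basic} gives $\ell=T_1^*u$ and $\tn-\theta=\ip{T_2^*u}{f}$. The supremum of $|\ip{T_2^*u}{f}|$ over $\|f\|\le1$ is $b_2(u)$, and $\|\ell\|=b_1(u)$. This proves (ii).

In (i), sufficiency is Theorem \ref{thm:main}. Conversely, $\theta\in\cI$ implies $|\theta-\tn|\le\|\ell\|\|f\|$, since every $\Gamma\in\cB$ is a contraction. Necessity then follows from (ii) with $\lambda=1$.

In (iii), the bracket holds under $u$ exactly when $\ip{u}{T_2f}$ lies between $\ip{u}{T_1h_0}$ and $\ip{u}{T_1h_1}$. This is so for every $u$ if $T_2f$ belongs to the segment joining $T_1h_0$ and $T_1h_1$. If it does not, strict separation gives $u\in H_\alpha$ with
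\[
\ip{u}{T_2f}>\max\{\ip{u}{T_1h_0},\ip{u}{T_1h_1}\}.
\]
The set of such $u$ is an open cone. Positive multiples of selection mechanisms are dense in $H_\alpha$, so this cone contains a selection mechanism. The bracket fails under it.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ends}}\label{app:ends}

\begin{proof}
If $b_1(u)=\|u\|$ for all $u$, then $T_1T_1^*=I$. Hence $\ip{r}{T_2f}=\ip{T_1^*r}{T_1^*T_2f}=\ip{\ell}{Kf}$, and $\theta=\tlu$.

Suppose that $b_1=b_2$, that is, $T_1T_1^*=T_2T_2^*$. Then $K^*K=T_2^*T_1T_1^*T_2=(T_2^*T_2)^2$, so $Q=T_2^*T_2$. The operator $V$ in the proof of Lemma \ref{lem:factor} is now an isometry on the closure of $\ran T_1^*$ and zero on its orthogonal complement. Thus $\Gamma T_2^*=V^*VT_1^*=T_1^*$, and
\[
\Gamma Q=\Gamma T_2^*T_2=T_1^*T_2=K=UQ .
\]
So $\Gamma$ and $U$ agree on the closure of $\ran Q$. Both vanish on its orthogonal complement $\ker K$. Therefore $\Gamma=U$ and $\theta=\tce$.
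\end{proof}

\subsection{Proof of Proposition \ref{prop:forward}}\label{app:forward}

\begin{proof}
It suffices to show that $r=cM$ for a constant $c$, for then $\ell=T_1^*r=cT_1^*T_2f=cKf$. In case (i), the odds equal $p(1+r)/(1-p)$. So $r$ is affine in $M$, and both have mean zero under $\P_0$.

In case (ii), write $M=a'(\alpha-\E_0\alpha)$ and $\E[\alpha\mid M,W,G=O]=\gamma_0+\gamma_1M$. Then $\E_1\alpha-\E_0\alpha=\gamma_1\E_1[M]$ and $\Var_0(\alpha)\,a=\Cov_0(\alpha,M)=\gamma_1\Var_0(M)$. Hence $\Var_0(\alpha)^{-1}(\E_1\alpha-\E_0\alpha)=ca$ with $c=\E_1[M]/\Var_0(M)$, which is $r=cM$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sens}}\label{app:sens}

\begin{proof}
Part (i) is Lemma \ref{lem:factor}. For (ii), let $\Gamma$ be given by that lemma and put $N=\Gamma^*K$. By \eqref{eq:square} and the L\"owner--Heinz inequality, $Q^2\preceq N\preceq\lambda Q$. If $\ell=cKf$, then
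\[
\tn-\theta=c\ip{f}{Nf},\qquad \tn-\tlu=c\ip{f}{Q^2f},\qquad \tn-\tce=c\ip{f}{Qf},
\]
and the claim follows. For (iii), the set $\cI_\lambda$ is compact and contains the identified set by (i). The construction in the proof of Theorem \ref{thm:sharp} (i) was given for every $\lambda\ge1$, and shows that the identified set is dense in $\cI_\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Angrist and Pischke(2009)]{AP09}
Angrist, J.~D. and Pischke, J.-S. (2009). \emph{Mostly Harmless Econometrics}. Princeton University Press.

\bibitem[arXiv:2612.19704(2026)]{DR26}
arXiv:2612.19704 (2026). Design-robust estimators for causal panel analysis. Preprint.

\bibitem[Ashenfelter and Card(1985)]{AC85}
Ashenfelter, O. and Card, D. (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. \emph{Review of Economics and Statistics}, 67:648--660.

\bibitem[Athey et~al.(2020)]{ACI20}
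Athey, S., Chetty, R., and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.

\bibitem[Athey and Imbens(2006)]{AI06}
Athey, S. and Imbens, G.~W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74:431--497.

\bibitem[Bekker et~al.(1987)]{BKW87}
Bekker, P., Kapteyn, A., and Wansbeek, T. (1987). Consistent sets of estimates for regressions with correlated or uncorrelated measurement errors in arbitrary subsets of all variables. \emph{Econometrica}, 55:1223--1230.

\bibitem[Blackwell(1953)]{B53}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272.

\bibitem[Ding and Li(2019)]{DL19}
Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. \emph{Political Analysis}, 27:605--615.

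\bibitem[Douglas(1966)]{D66}
Douglas, R.~G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proceedings of the American Mathematical Society}, 17:413--415.

\bibitem[Frisch(1934)]{F34}
Frisch, R. (1934). \emph{Statistical Confluence Analysis by Means of Complete Regression Systems}. University Institute of Economics, Oslo.

\bibitem[Ghanem et~al.(2022)]{GSW22}
Ghanem, D., Sant'Anna, P.~H.~C., and W\"uthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001.

\bibitem[Ghassami et~al.(2022)]{GYRST22}
Ghassami, A., Yang, A., Richardson, D., Shpitser, I., and Tchetgen Tchetgen, E. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743.

\bibitem[Ghassami et~al.(2023)]{GZST23}
Ghassami, A., Zhang, Y., Shpitser, I., and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374, revised 2026.

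\bibitem[Imbens et~al.(2022)]{IKMW22}
Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.

\bibitem[Kawato(2026)]{K26}
Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.

\bibitem[Kenny(1975)]{K75}
Kenny, D.~A. (1975). A quasi-experimental approach to assessing treatment effects in the nonequivalent control group design. \emph{Psychological Bulletin}, 82:345--362.

\bibitem[Klepper and Leamer(1984)]{KL84}
Klepper, S. and Leamer, E.~E. (1984). Consistent sets of estimates for regressions with errors in all variables. \emph{Econometrica}, 52:163--183.

\bibitem[K\"orner and Marton(1977)]{KM77}
K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \emph{Topics in Information Theory}, pages 411--423. North-Holland.

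\bibitem[Lancaster(1958)]{L58}
Lancaster, H.~O. (1958). The structure of bivariate distributions. \emph{Annals of Mathematical Statistics}, 29:719--736.

\bibitem[Lord(1960)]{L60}
Lord, F.~M. (1960). Large-sample covariance analysis when the control variable is fallible. \emph{Journal of the American Statistical Association}, 55:307--321.

\bibitem[Makur and Polyanskiy(2018)]{MP18}
Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 64(8).

\bibitem[Miao et~al.(2018)]{MGT18}
Miao, W., Geng, Z., and Tchetgen Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

\bibitem[Obradovi\'c(2024)]{O24}
Obradovi\'c, F. (2024). Identification of long-term treatment effects via temporal links, observational, and experimental data. arXiv:2411.04380, revised 2026.

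\bibitem[Park and Sasaki(2024a)]{PS24a}
Park, Y. and Sasaki, Y. (2024a). A bracketing relationship for long-term policy evaluation with combined experimental and observational data. arXiv:2401.12050.

\bibitem[Park and Sasaki(2024b)]{PS24b}
Park, Y. and Sasaki, Y. (2024b). Matching $\le$ hybrid $\le$ difference in differences. arXiv:2411.07952.

\bibitem[Park and Sasaki(2026)]{PS26}
Park, Y. and Sasaki, Y. (2026). Choosing a headline estimand from matching, DID, and hybrid designs: A minimax-regret approach. arXiv:2606.20435.

\bibitem[Pedersen(1972)]{P72}
Pedersen, G.~K. (1972). Some operator monotone functions. \emph{Proceedings of the American Mathematical Society}, 36:309--310.

\end{thebibliography}

\end{document}
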